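\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AGM}{\operatorname{AGM}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\cB}{\mathcal B}

\begin{document}

\begin{center}
{\LARGE\textbf{Discrete Extremes with Analytic Tails:\\[4pt]
The Limit of Extrapolation and the Price of Rounding}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
We determine how far beyond the sample the tail of a count can be estimated. We assume that its cumulative hazard is analytic in a right half-plane, with a polynomial order of growth matching that on the real axis, and that the hazard rate tends to $1/\sigma\in(0,\infty]$. This covers the geometric, Poisson and negative binomial distributions. Let $m$ be the level exceeded about once in $n$ observations. A single estimator is consistent in relative error up to the level $(1-\epsilon)c(\sigma)m^2/(2\log\log n)$, and near every distribution of the class no estimator is consistent beyond $(1+\epsilon)c(\sigma)m^2/(2\log\log n)$. The constant $c(\sigma)$ is explicit and involves the arithmetic-geometric mean. For $\sigma>0$ we also find the limit for unrounded data, and hence the exact price of discretization. All results are asymptotic.
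\end{quote}

\section{Introduction}

The probability of an event more extreme than anything observed can only be estimated under an assumption linking the far tail to the data. For integer-valued observations, \citet{HDS} work with the discrete maximum domain of attraction: $X\in\text{D-MDA}_\xi$ if $X$ is distributed as $\lfloor Y\rfloor$ for some $Y$, called an extension, in the maximum domain of attraction with shape $\xi\ge0$. They approximate the exceedances of a high threshold by a discrete generalized Pareto distribution (D-GPD), with survival function $(1+\xi k/\sigma)^{-1/\xi}$, or by a generalized Zipf distribution (GZD), with mass function proportional to $(1+\xi k/\sigma)^{-1/\xi-1}$. Their framework reaches the geometric, Poisson and negative binomial distributions, which lie in $\text{D-MDA}_0$ but in no classical domain of attraction \citep{Anderson,Shimura}.

For these light tails, their theorems control the absolute error of the approximation or the probabilities at a fixed distance above the threshold. Two questions remain. How far out can a tail probability be estimated with small \emph{relative} error, by these or any other methods? And how much of this range is lost by observing $\lfloor Y\rfloor$ instead of $Y$?

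Membership of $\text{D-MDA}_0$ alone gives a disappointing answer to the first question: even with an infinitely smooth extension, no estimator reaches a fixed multiple $t>1$ of the sample maximum (Proposition~\ref{pro:smooth}). However, the extensions that Hitz et al.\ construct in their Example 2.6 are built from gamma functions, and so are analytic. We take this property as our assumption.

Write $S(k)=P(X\ge k)$. We say that $X$ satisfies \emph{condition} (A) if there are an integer $d\ge1$, numbers $\beta\ge1$ and $\sigma\in[0,\infty)$, and a function $H$, holomorphic on $\{\Rea z>d-1\}$ and real on the real axis, such that $S(k)=e^{-H(k)}$ for all integers $k\ge d$ and
\begin{itemize}
\item[(A1)] for every $\epsilon>0$, $|H(z)|\le C_\epsilon(1+|z|)^{\beta+\epsilon}$ on this half-plane;
\item[(A2)] $H'>0$ on $[d,\infty)$, and $1/H'(x)\to\sigma$ and $H'(x)=x^{\beta-1+o(1)}$ as $x\to\infty$.
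\end{itemize}
Thus $\sigma$ is the limiting scale of the exceedances, and $\sigma>0$ forces $\beta=1$. Cauchy's estimate gives $(1/H')'(x)\to0$, which is the von Mises condition, so $X\in\text{D-MDA}_0$. Extensions are not unique in general, but $H$ is unique by Carlson's theorem.

For a sample of size $n$, define $m=m_n$ by $H(m)=\log n$. The sample maximum is asymptotic to $m$ in probability. Let $\AGM$ denote the arithmetic-geometric mean, put $q=e^{-1/\sigma}$, and set
\begin{equation}\label{eq:K}
K_n=c(\sigma)\,\frac{m_n^2}{2\log\log n},\qquad
c(\sigma)=\frac{\AGM(1,\sqrt q)^2}{\pi^2\sigma^2(1-q)}\quad(\sigma>0),\qquad c(0)=1.
\end{equation}
Our main result is that, under (A), $K_n$ is the exact limit of extrapolation (Theorem~\ref{thm:horizon}). One explicit estimator, which uses no knowledge of $H$, $d$, $\beta$ or $\sigma$, has relative error tending to zero simultaneously at all levels up to $(1-\epsilon)K_n$. At levels beyond $(1+\epsilon)K_n$ every estimator fails, and it does so for a fixed distribution that satisfies (A) and is a lower-order perturbation of any prescribed one.

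For Poisson data, $S(K_n)=\exp\{-(1+o(1))(\log n/\log\log n)^2\}$. By comparison, the D-GPD and GZD with $\xi\geq0$ remain accurate only down to probabilities $n^{-1-o(1)}$, however their parameters are chosen (Proposition~\ref{pro:dgpd}). We also find the optimal error, on the logarithmic scale, at the levels between the sample and $K_n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

For the second question, suppose that $\sigma>0$ and that the extension $Y$ is observed. The limit is then $m_n^2/(2\pi^2\sigma\log\log n)$ (Theorem~\ref{thm:round}). Rounding therefore multiplies the reachable level by exactly
\begin{equation}\label{eq:eff}
\mathcal E(\sigma)=\frac{\AGM(1,e^{-1/(2\sigma)})^2}{\sigma(1-e^{-1/\sigma})}.
\end{equation}
When $\sigma=0$, as for the Poisson distribution, rounding costs more than any constant factor.

Minimax bounds for continuous tails go back to \citet{HallWelsh}; see also \citet{Drees}. The error of extrapolating light continuous tails was studied by \citet{deValk} and \citet{Albert}, and estimation of a positive tail index from lattice data by \citet{Matsui} and \citet{Bertail}. The results closest to ours are in numerical analysis. \citet{Demanet} and \citet{Trefethen} quantify analytic continuation from data with a uniform noise level, and \citet{Batenkov} treat entire functions observed through a rapidly decaying window. In our problem the noise grows at least exponentially along the integers and, unlike in those works, the spacing of the data is a binding constraint that enters the leading constant. The related obstruction to interpolation from equispaced points is described by \citet{Platte}.

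Our tools are classical: Blaschke products as extremal functions \citep{Fisher}, weighted Fekete points \citep{SaffTotik}, and equilibrium measures with an upper constraint \citep{Rakhmanov,Dragnev}. After a quadratic change of variable, the density in Lemma~\ref{le:eq} has the form known for Meixner polynomials \citep{Kuijlaars}. To our knowledge, the limit \eqref{eq:K}, the estimator attaining it and the ratio \eqref{eq:eff} are new.

In Section 2, we construct the estimator and prove the bounds. In Section 3, we evaluate the constants and discuss the scope of the results.

\section{Theoretical Results}

We first check that (A) holds in the standard cases.

\begin{example}\label{ex}
The geometric distribution has $H(z)=z/\sigma$. The discretized Weibull distribution with $H(z)=z^\beta$, $\beta>1$, satisfies (A) with $\sigma=0$.

For the Poisson distribution with rate $\lambda$, $S$ agrees on the integers with
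\[
\frac{e^{-\lambda}\lambda^z}{\Gamma(z+1)}\Bigl\{1+\sum_{j\ge1}\frac{\lambda^j}{(z+1)\cdots(z+j)}\Bigr\}.
\]
The bracket tends to $1$ uniformly as $\Rea z\to\infty$. Hence $H(z)=\log\Gamma(z+1)-z\log\lambda+O(1)$ is holomorphic in a right half-plane. Stirling's formula and Cauchy's estimate give $|H(z)|=O(|z|\log|z|)$, $H'(x)\sim\log x$ and $H''(x)\sim1/x$. So (A) holds with $\beta=1$ and $\sigma=0$.

For the negative binomial distribution with mass function proportional to $q^k\Gamma(k+\alpha)/k!$, $S$ agrees on the integers with a constant multiple of
\[
q^z\,\frac{\Gamma(z+\alpha)}{\Gamma(z+1)}\sum_{j\ge0}q^j\prod_{i=0}^{j-1}\frac{z+\alpha+i}{z+1+i}.
\]
The sum tends to $1/(1-q)$ uniformly as $\Rea z\to\infty$. Hence, with $\sigma=1/\log(1/q)$, we have $H(z)=z/\sigma-(\alpha-1)\log z+\text{const}+o(1)$, and (A) holds with $\beta=1$.
\end{example}

The next result shows where the two parametric approximations stop.

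\begin{proposition}\label{pro:dgpd}
Let $X$ be Poisson, or negative binomial with $\alpha>1$. For each $u$, let $\bar Q_u(j)$ be the probability of $[j,\infty)$ under a D-GPD or GZD with arbitrary scale and arbitrary shape $\xi\ge0$. Suppose that $\bar Q_u(j)/P(X\ge u+j\mid X\ge u)\to1$ uniformly in $0\le j\le j_u$ as $u\to\infty$. Then $j_u=o(u^{1/2})$ in the Poisson case and $j_u=o(u)$ in the negative binomial case.
\end{proposition}

\begin{proof}
The sequence $\bar Q_u$ is log-convex. This is immediate for the D-GPD, and for the GZD it is a sum of log-convex sequences. With $i=\lfloor j_u/2\rfloor$, it follows that
\[
H(u+2i)-2H(u+i)+H(u)\le o(1).
\]
By Example~\ref{ex}, the left side is at least $(1-o(1))\,i^2/(u+2i)$ in the first case. In the second it equals $(\alpha-1)\log[1+i^2/\{u(u+2i)\}]+o(1)$.
\end{proof}

A threshold inside the sample is at most $(1+o(1))m$, so these approximations do not get past $(1+o(1))m$.

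From now on we fix a distribution satisfying (A), and we define its neighbourhoods. For $0<\gamma<\beta$ and $\eta>0$, put $\phi(z)=\eta z(1+z)^{\gamma-1}$. Let $\cB$ be the set of functions $h$, holomorphic on $\{\Rea z>0\}$ and real on the real axis, with $|h|\le|\phi|$. We set $h(0)=0$ and
\[
H_h(z)=H(z)+h(z-d).
\]
Cauchy's estimate gives $|h'(x)|\le C_\gamma\eta(1+x)^{\gamma-1}$ for $x>0$. We always take $\eta$ so small that this bound is at most $H'(x+d)/2$. Let $P_h$ be the distribution that agrees with that of $X$ on $\{0,\dots,d-1\}$ and has survival function $S_h(k)=e^{-H_h(k)}$ for $k\ge d$. Every $P_h$ satisfies (A), with $d+1$ in place of $d$ and the same $\beta$ and $\sigma$.

We record some estimates. By (A2), $H(x)=x^{\beta+o(1)}$, so that
\begin{equation}\label{eq:logm}
\beta\log m\sim\log\log n.
\end{equation}
For fixed $0<t<1$, (A2) also gives $\{H(x)-H(tx)\}/x\to(1-t)/\sigma\in(0,\infty]$ and $x^\gamma=o(H(x)-H(tx))$. For $x\ge d$ and $h\in\cB$, the quantity $ne^{-H_h(x)}$ lies between the two functions $\mu^\pm(x)=n\exp\{-H(x)\pm\eta x^\gamma\}$. For fixed $t<1<t'$, these satisfy
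\begin{equation}\label{eq:mu}
\begin{aligned}
&\log\mu^\pm(x)=(m-x)/\sigma+o(m) &&\text{uniformly for } d\le x=O(m),\text{ if }\sigma>0,\\
&m^{-1}\log\mu^\pm(x)\to\infty &&\text{uniformly for } d\le x\le tm,\text{ if }\sigma=0,\\
&\mu^\pm(x)\le e^{-c_1x} &&\text{for } x\ge t'm\text{ and large }n,
\end{aligned}
\end{equation}
where $c_1>0$ depends on $t'$.

The estimator and the counterexamples come from the same construction. For a finite set $A$ of positive integers, let
\[
B_A(z)=\prod_{a\in A}\frac{z-a}{z+a},\qquad B^*_A(x)=\max_{a\in A}|B_{A\setminus\{a\}}(x)|.
\]
Then $|B_A|\le1$ on the right half-plane, with equality on the imaginary axis. Let $w_1,w_2,\ldots$ be nonnegative weights, only finitely many of which are at least $1$. We call $A$ \emph{balanced} if
\begin{equation}\label{eq:bal}
w_a|B_{A\setminus\{a\}}(a)|\ge1\quad(a\in A),\qquad w_a|B_A(a)|\le1\quad(a\notin A).
\end{equation}
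Balanced sets exist. Indeed, among the subsets of $\{a:w_a\ge1\}$, take one that maximizes $\prod_{a\in A}w_a\prod_{a<b\in A}(b-a)/(b+a)$. Deleting or adding one point does not increase this product, which gives \eqref{eq:bal}. Every balanced set is contained in $\{a:w_a\ge1\}$.

The first inequality in \eqref{eq:bal} will make interpolation at $A$ stable. The second will make a perturbation by $B_A$ invisible in the data.

For $a\in A$ and $x>0$, define
\[
L_a(x)=e^{1-\sqrt{a/x}}\;\frac{2a}{x+a}\;\frac{B_{A\setminus\{a\}}(x)}{B_{A\setminus\{a\}}(a)}.
\]
Given an i.i.d.\ sample with maximum $X_{(n)}$, let $N_k=\#\{i:X_i\ge k\}$ and $u=\lceil\log\log n\rceil$. Choose, by any fixed rule, a set $A$ that is balanced for $w_a=\sqrt{N_{u+a}}$. Our estimator is
\begin{equation}\label{eq:est}
\hat S_n(k)=
\begin{cases}
N_k/n, & k\le\max(u,X_{(n)}/2),\\[2pt]
\prod_{a\in A}(N_{u+a}/n)^{L_a(k-u)}, &\text{otherwise.}
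\end{cases}
\end{equation}
Three lemmas prepare its analysis. The first is a variant of Hermite's interpolation formula.

\begin{lemma}\label{le:int}
Let $f$ be holomorphic near $\{\Rea z\ge0\}$, with $|f(z)|\le D(1+|z|)^s$ there for some $s\ge0$. Then, with $C_s$ depending only on $s$,
\[
\Bigl|f(x)-\sum_{a\in A}L_a(x)f(a)\Bigr|\le C_sD\,x^s\,|B_A(x)|,\qquad x\ge1.
\]
\end{lemma}

\begin{proof}
For $x\in A$ both sides vanish. Otherwise consider
\[
F(z)=\frac{B_A(x)}{B_A(z)}\,\frac{f(z)\,e^{1-\sqrt{z/x}}}{z-x}.
\]
Its residue at $x$ is $f(x)$. Since $B_A'(a)=B_{A\setminus\{a\}}(a)/(2a)$, its residue at $a\in A$ is $-L_a(x)f(a)$. On the closed half-plane, $|e^{-\sqrt{z/x}}|\le e^{-\sqrt{|z|/(2x)}}$, and $B_A(z)\to1$ at infinity. So the integral of $F$ over a large semicircle tends to zero, and the sum of the residues is bounded in absolute value by
\[
\frac{e\,D\,|B_A(x)|}{2\pi x}\int_{-\infty}^\infty(1+|y|)^se^{-\sqrt{|y|/(2x)}}\,dy.
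\]
The substitution $y=xv$ completes the proof.
\end{proof}

We next describe the limiting density of a balanced set. If $\sigma=0$, let $U=1$. If $\sigma>0$, let $\Theta$ be uniform on $[0,2\pi]$ and put
\[
U=\frac{\tau}{|1+\sqrt q\,e^{i\Theta}|},\qquad \tau=\frac{\AGM(1,\sqrt q)}{\pi\sigma},\qquad
\ell=\frac{\tau}{1+\sqrt q},\qquad r=\frac{\tau}{1-\sqrt q},
\]
so that $U$ has support $[\ell,r]$. In both cases let $\rho(y)=P(U>y)$ and $g(s,y)=\log\{(s+y)/|s-y|\}$, and define for $s>0$
\begin{equation}\label{eq:G}
G(s)=\int_0^\infty g(s,y)\rho(y)\,dy=E\bigl[(s+U)\log(s+U)+(s-U)\log|s-U|\bigr]-2s\log s.
\end{equation}
The function $sG(s)$ is positive and continuous on $(0,\infty]$, with
\begin{equation}\label{eq:Ginf}
\lim_{s\to\infty}sG(s)=2\int_0^\infty y\rho(y)\,dy=EU^2=c(\sigma).
\end{equation}
For $\sigma>0$, the last equality holds because $E|1+\sqrt q\,e^{i\Theta}|^{-2}=1/(1-q)$.

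\begin{lemma}\label{le:eq}
Let $\sigma>0$ and $Q(s)=(1-s)/(2\sigma)$. Then $r<1$, $G\le Q$ on $(0,r]$, and $G\ge Q$ on $[\ell,\infty)$.
\end{lemma}

\begin{proof}
The variable $V=U^{-2}=\tau^{-2}(1+q+2\sqrt q\cos\Theta)$ has the arcsine law on $I=[r^{-2},\ell^{-2}]$. We use the standard properties of its potential $\Lambda(v)=E\log|v-V|$. It is continuous and equals $\log(|I|/4)=\log(\sqrt q/\tau^2)$ on $I$. It increases away from $I$, with
\[
|\Lambda'(v)|=\{(v-r^{-2})(v-\ell^{-2})\}^{-1/2},\qquad v\notin I.
\]
Also $\Lambda(0)=\log\tau^{-2}$, by Jensen's formula. From \eqref{eq:G} and Fubini's theorem, $G(0+)=0$ and
\[
G'(s)=E\log|1-U^2/s^2|=\Lambda(s^{-2})-\Lambda(0).
\]
Since $\log\sqrt q=-1/(2\sigma)$, the function $D=G'-Q'$ is nonnegative and vanishes on $[\ell,r]$. So $G-Q$ is nondecreasing and is constant on $[\ell,r]$. This constant is $\int_0^\ell D-1/(2\sigma)$, and we must show that it is zero.

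Integration by parts gives
\[
\int_0^\ell D(s)\,ds=-\int_0^\ell sD'(s)\,ds=\int_0^\ell\frac{2\ell r\,ds}{\sqrt{(\ell^2-s^2)(r^2-s^2)}}=\frac{\pi\ell r}{\AGM(r+\ell,r-\ell)}.
\]
The last step uses $s=\ell\sin\theta$ and Gauss's formula
\[
\int_0^{\pi/2}\frac{d\theta}{\sqrt{a^2\cos^2\theta+b^2\sin^2\theta}}=\frac{\pi}{2\AGM(a,b)},
\]
together with $\AGM(r,\sqrt{r^2-\ell^2})=\AGM(r+\ell,r-\ell)$; see \citet{Borwein}, Chapter 1. Now $\ell r=\tau^2/(1-q)$, $r+\ell=2\tau/(1-q)$ and $r-\ell=2\tau\sqrt q/(1-q)$. The integral therefore equals $\pi\tau/\{2\AGM(1,\sqrt q)\}=1/(2\sigma)$, as required. Finally, $Q(r)=G(r)>0$ gives $r<1$.
\end{proof}

\begin{lemma}\label{le:lim}
Let $m=m_n\to\infty$, and let $A=A_n$ be balanced for weights $w_a=w_{a,n}$ such that:
\begin{itemize}
\item[(W1)] for every $t>1$ and all large $n$, $w_a<1$ whenever $a\ge tm$;
\item[(W2)] for every $t<1$, uniformly in $a\le tm$, $m^{-1}\log w_a=Q(a/m)+o(1)$ if $\sigma>0$, and $m^{-1}\log w_a\to\infty$ if $\sigma=0$.
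\end{itemize}
Then, uniformly over real $x\ge tm$,
\begin{align}
|B_A(x)|\le B_A^*(x)&\le\exp\{-(1-o(1))\,mG(x/m)\} &&\text{for each fixed }t>0,\label{eq:Bup}\\
B_A(x)&=\exp\{-(1+o(1))\,mG(x/m)\} &&\text{for each fixed }t>1.\label{eq:Beq}
\end{align}
\end{lemma}

\begin{proof}
We first show that $\nu_n=m^{-1}\sum_{a\in A}\delta_{a/m}$ converges weakly to $\rho(y)\,dy$. By (W1), and because $A$ consists of distinct integers, every subsequence has a further subsequence along which $\nu_n\to\tilde\rho(y)\,dy$, where $0\le\tilde\rho\le1$ and $\tilde\rho$ vanishes outside $[0,1]$. Work along this subsequence. Put $\tilde G(s)=\int g(s,y)\tilde\rho(y)\,dy$ and $g_T=\min(g,T)$.

If $a_n$ are integers with $a_n/m\to s\in(0,1)$, then
\begin{equation}\label{eq:pot}
-\frac1m\log|B_{A\setminus\{a_n\}}(a_n)|=\frac1m\sum_{b\in A\setminus\{a_n\}}g(a_n,b)\to\tilde G(s).
\end{equation}
Indeed, the corresponding statement for the continuous kernel $g_T$ follows from weak convergence. For large $n$ we have $g(a_n,b)\le\log(3m/|a_n-b|)$. So the terms exceeding $T$ contribute at most $2\int_0^{3e^{-T}}\log(3/v)\,dv$, which tends to zero as $T\to\infty$.

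At almost every $s\in(0,1)$ with $\tilde\rho(s)>0$ we can choose $a_n\in A$. At almost every $s\in(0,1)$ with $\tilde\rho(s)<1$ we can choose $a_n\notin A$. If $\sigma=0$, the second choice contradicts \eqref{eq:bal}, (W2) and \eqref{eq:pot}, because $\tilde G$ is finite. Hence $\tilde\rho=1=\rho$ almost everywhere on $(0,1)$. If $\sigma>0$, the same three relations give, almost everywhere on $(0,1)$,
\[
\tilde G\le Q\ \text{ where }\tilde\rho>0,\qquad \tilde G\ge Q\ \text{ where }\tilde\rho<1.
\]
By Lemma~\ref{le:eq}, the pair $(\rho,G)$ satisfies the same inequalities. Put $f=\tilde\rho-\rho$. Then $\tilde G\le Q\le G$ where $f>0$, and $G\le Q\le\tilde G$ where $f<0$. Therefore
\[
\iint g(s,y)f(s)f(y)\,ds\,dy=\int(\tilde G-G)f\le0.
\]
The left side is half the logarithmic energy of the odd extension of $f$. A compactly supported signed measure of total mass zero, whose positive and negative parts have finite energy, has strictly positive energy unless it is zero \citep[Lemma I.1.8]{SaffTotik}. So $f=0$, and the weak convergence is proved.

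Now write $s=x/m$. For $s$ in a compact subset of $(0,\infty)$,
\[
-\frac1m\log B_A^*(x)\ge\int g_T(s,y)\,\nu_n(dy)-\frac Tm\to\int g_T(s,y)\rho(y)\,dy
\]
uniformly. By Dini's theorem, the limit increases uniformly to $G(s)$ as $T\to\infty$. This proves \eqref{eq:Bup} for bounded $s$.

If $1<t'<t$, the function $s\,g(s,y)$ extends continuously to $[t,\infty]\times[0,t']$, and $\nu_n$ is eventually supported in $[0,t']$. Hence $s\int g(s,y)\,\nu_n(dy)\to sG(s)$ uniformly in $s\ge t$. Removing one atom changes the left side by $O(1/m)$. Since $sG(s)$ is bounded away from zero on this range, \eqref{eq:Beq} and the rest of \eqref{eq:Bup} follow.
\end{proof}

We can now bound the error of the estimator. Write
\[
E_n(k)=m\,G(k/m).
\]
By \eqref{eq:Ginf}, $E_n(k)$ is of exact order $m^2/k$ for $k\ge m/3$, and $E_n(k)\sim c(\sigma)m^2/k$ when $k/m\to\infty$.

\begin{theorem}\label{thm:upper}
Assume (A) and let $\epsilon>0$. With $P_h$-probability tending to one, uniformly in $h\in\cB$, we have $|\hat S_n(k)/S_h(k)-1|\le\epsilon$ for all $k\le X_{(n)}/2$, and
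\[
\Bigl|\log\frac{\hat S_n(k)}{S_h(k)}\Bigr|\le k^{\beta+\epsilon}e^{-(1-\epsilon)E_n(k)}\qquad\text{for all }k>X_{(n)}/2.
\]
\end{theorem}

\begin{proof}
Let $\mu_k=nS_h(k)$ and $Z=\sum_{k\le2m}|N_k-\mu_k|/\sqrt{\mu_k}$. Then $EZ\le2m+1$. By \eqref{eq:mu}, there is a sequence $t_n\downarrow1$ such that the event
\[
\Omega_n=\{Z\le m\log m,\ X_{(n)}\le t_nm\}
\]
has probability tending to one, uniformly in $h$. For each $t<1$, the means $\mu_k$ with $k\le tm$ are exponentially large in $m$. Hence, on $\Omega_n$, $N_k/\mu_k\to1$ uniformly in $k\le tm$. This shows that $X_{(n)}/m\to1$ and proves the first assertion.

By \eqref{eq:logm}, $u=O(\log m)$. So \eqref{eq:mu} shows that the weights $\sqrt{N_{u+a}}$ satisfy (W1) and (W2) along every sequence of perturbations $h$ and of samples in $\Omega_n$. Consequently \eqref{eq:Bup} holds uniformly over $h$ and $\Omega_n$.

Let $k>X_{(n)}/2$ and $x=k-u$, so that $x\ge m/3$ for large $n$. Apply Lemma~\ref{le:int} to $f(z)=H_h(u+z)$, with $s=\beta+\epsilon/2$ and $D=O(u^s)$. This gives
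\[
\Bigl|\log\frac{\hat S_n(k)}{S_h(k)}\Bigr|\le Cu^sk^s|B_A(x)|+\sum_{a\in A}|L_a(x)|\,\Bigl|\log\frac{N_{u+a}}{\mu_{u+a}}\Bigr|.
\]
The first inequality in \eqref{eq:bal} yields $|L_a(x)|\le2e\sqrt{N_{u+a}}\,B_A^*(x)$. The elementary bound $|\log v|\le|v-1|/\sqrt v$ yields $\sqrt N\,|\log(N/\mu)|\le|N-\mu|/\sqrt\mu$. Since $u+a\le X_{(n)}\le2m$ for $a\in A$, the sum is at most $2eZB_A^*(x)$.

As $\beta\ge1$ and $k\ge m/3$, the total error is at most $k^{\beta+\epsilon}B_A^*(x)$ for large $n$. Finally, $G(x/m)/G(k/m)\to1$ uniformly, so \eqref{eq:Bup} completes the proof.
\end{proof}

We turn to lower bounds. Given integer levels $k_n$ and a class $\mathcal C$ of perturbations, call a positive sequence $R_n$ \emph{unattainable over} $\mathcal C$ if the following holds for every sequence of estimators $T_n\geq0$. The probabilities
\[
\pi_n(h)=P_h\bigl(|\log T_n-\log S_h(k_n)|>R_n\bigr)
\]
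satisfy $\liminf_n\sup_{h\in\mathcal C}\pi_n(h)\ge1/2$, and there is a single $h\in\mathcal C$ with $\limsup_n\pi_n(h)\ge1/2$. The next lemma is Le Cam's two-point method, followed by a standard randomization.

\begin{lemma}\label{le:test}
Let $\mathcal C$ be convex, contain $0$ and be closed under pointwise limits. Suppose that $h_n\in\mathcal C$ and $h_n(k_n-d)/R_n\to\infty$. Suppose also that the total variation distance between $n$-samples from $P_f$ and from $P_{f+\theta h_n}$ tends to zero, uniformly over $\theta\in[0,1]$ and $f$ such that $f$ and $f+\theta h_n$ belong to $\mathcal C$. Then $R_n$ is unattainable over $\mathcal C$.
\end{lemma}

\begin{proof}
If $\theta h_n(k_n-d)>2R_n$, then $\log T_n$ cannot be within $R_n$ of both targets. Hence
\[
\pi_n(f)+\pi_n(f+\theta h_n)\ge1-o(1),
\]
uniformly. Taking $f=0$ and $\theta=1$ gives the first requirement.

For the second, choose $n_1<n_2<\cdots$ with $2^{-j}h_{n_j}(k_{n_j}-d)>2R_{n_j}$. Let $h=\sum_{j\ge1}\omega_j2^{-j}h_{n_j}\in\mathcal C$, where the $\omega_j\in\{0,1\}$ are independent fair coins. Conditioning on all coins but the $j$th gives $E\pi_{n_j}(h)\ge1/2-o(1)$. By Fatou's lemma, $E\limsup_j\pi_{n_j}(h)\ge1/2$, so some realization of $h$ has the required property.
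\end{proof}

The class $\cB$ is convex, contains $0$, and is closed under pointwise limits by Montel's theorem.

\begin{theorem}\label{thm:lower}
Assume (A), and let $\epsilon>0$ and $\liminf_nk_n/m_n>1$. Then
\[
R_n=k_n^{\gamma-\epsilon}e^{-(1+\epsilon)E_n(k_n)}
\]
is unattainable over $\cB$.
\end{theorem}

\begin{proof}
By \eqref{eq:mu}, the weights $w_a=m\,a^{1+\gamma}\sqrt{\mu^+(d+a)}$ satisfy (W1) and (W2). Let $A$ be balanced for them, and put
\[
h_n=\phi B_A\in\cB.
\]
By \eqref{eq:Beq}, $h_n(k_n-d)=k_n^{\gamma+o(1)}e^{-(1+o(1))E_n(k_n)}$, so $h_n(k_n-d)/R_n\to\infty$.

It remains to check the total variation condition of Lemma~\ref{le:test}. The function $h_n$ vanishes on $A$. Together with the second inequality in \eqref{eq:bal}, this gives
\begin{equation}\label{eq:inv}
\mu^+(d+a)\,h_n(a)^2\le\frac{C}{m^2a^2},\qquad a=1,2,\ldots.
\end{equation}
Moreover, $h_n(a)\ge-1$ for all $a$ once $n$ is large. For $a\le m/2$ this follows from \eqref{eq:inv} and \eqref{eq:mu}. For $m/2\le a\le2m$ it follows from \eqref{eq:Bup}. For $a>2m$ we have $B_A(a)>0$.

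Let $\Delta(k)=S_{f+\theta h_n}(k)-S_f(k)$. Then $\Delta(k)=0$ for $k\le d$, and $|\Delta(d+a)|\le e\,S_f(d+a)|h_n(a)|$. Since $H_f'\ge H'/2$ is bounded away from zero, there is $c_0>0$ with $S_f(k)-S_f(k+1)\ge c_0S_f(k)$ for all $k\ge d$ and $f\in\cB$. The chi-square divergence of $P_{f+\theta h_n}$ from $P_f$ therefore satisfies
\[
n\chi^2=n\sum_{k\ge d}\frac{\{\Delta(k)-\Delta(k+1)\}^2}{S_f(k)-S_f(k+1)}
\le\frac{4e^2}{c_0}\sum_{a\ge1}\mu^+(d+a)\,h_n(a)^2=O(m^{-2}).
\]
The squared total variation distance between the samples is at most $(1+\chi^2)^n-1$, which tends to zero uniformly.
\end{proof}

The two bounds meet at the level $K_n$ defined in \eqref{eq:K}.

\begin{theorem}\label{thm:horizon}
Assume (A) and let $0<\epsilon<1$.
\begin{itemize}
\item[(i)] For every $\gamma<\beta$,
\[
\max_{k\le(1-\epsilon)K_n}\Bigl|\frac{\hat S_n(k)}{S_h(k)}-1\Bigr|\to0
\]
in $P_h$-probability, uniformly in $h\in\cB$.
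\item[(ii)] Let $\beta/(1+\epsilon)<\gamma<\beta$ and $k_n\ge(1+\epsilon)K_n$. Then, however small $\eta$ is, some sequence $R_n\to\infty$ is unattainable over $\cB$. In particular, for any estimators $T_n$ there is a fixed $h\in\cB$ under which $T_n/S_h(k_n)$ does not converge to $1$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:upper} with a small $\delta>0$ in place of $\epsilon$. It suffices to show that $k^{\beta+\delta}e^{-(1-\delta)E_n(k)}\to0$ uniformly for $m/3\le k\le(1-\epsilon)K_n$. If $k\le m^{3/2}$, then $E_n(k)$ is at least a constant multiple of $\sqrt m$, which is enough. On the rest of the range,
\[
E_n(k)\ge\frac{2-o(1)}{1-\epsilon}\log\log n,\qquad k\le m^2=(\log n)^{2/\beta+o(1)},
\]
by \eqref{eq:Ginf} and \eqref{eq:logm}. So the claim holds once $1+\delta/\beta<(1-\delta)/(1-\epsilon)$.

For (ii), we have $k_n\ge(\log n)^{2/\beta-o(1)}$ and $E_n(k_n)\le(2+o(1))(1+\epsilon)^{-1}\log\log n$. Since $\gamma/\beta>1/(1+\epsilon)$, the unattainable sequence $k_n^{\gamma-\delta}e^{-(1+\delta)E_n(k_n)}$ of Theorem~\ref{thm:lower} tends to infinity when $\delta$ is small.
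\end{proof}

We now compare this with the experiment in which the data are not rounded. Let $Y$ be an extension of $X$ with $P(Y\ge x)=e^{-H(x)}$ for real $x\ge d$. Under $P_h$, the law of $Y$ is unchanged on $[0,d)$ and has survival function $e^{-H_h}$ on $[d,\infty)$. The targets $S_h(k)$ are the same as before.

\begin{theorem}\label{thm:round}
Assume (A) with $\sigma>0$, and suppose that $Y_1,\ldots,Y_n$ are observed. Then both parts of Theorem~\ref{thm:horizon} hold with $K_n$ replaced by
\[
K_n^*=\frac{m_n^2}{2\pi^2\sigma\log\log n}.
\]
In part (i), $\hat S_n(k)$ is replaced by the estimator \eqref{eq:est} computed from $\lfloor JY_1\rfloor,\ldots,\lfloor JY_n\rfloor$ and evaluated at $Jk$, where $J$ is a fixed integer, large enough in terms of $\epsilon$ and $\sigma$. Thus $K_n/K_n^*=\mathcal E(\sigma)$.
\end{theorem}

\begin{proof}
The variable $\lfloor JY\rfloor$ satisfies (A) with the function $H(z/J)$, and with $J\sigma$ and $Jm$ in place of $\sigma$ and $m$. Since $\gamma<1$, the rescaled perturbations satisfy $|h(z/J)|\le|\phi(z)|$. This bound is the only property of the perturbations used in proving Theorem~\ref{thm:horizon}(i). In the original units, that result therefore reaches any fixed fraction of $Jc(J\sigma)m^2/(2\log\log n)$. By \eqref{eq:K},
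\begin{equation}\label{eq:Jlim}
Jc(J\sigma)\to\frac1{\pi^2\sigma}\qquad\text{as }J\to\infty,
\end{equation}
which proves (i).

For (ii), fix $J$ and $\delta>0$, and put $m'=(1+\delta)m$. Let $G_J$ and $\ell_J$ denote $G$ and $\ell$ for the scale $J\sigma$, and note that $\ell_J\le1/(\pi J\sigma)$. Let $A$ be balanced for the weights $\exp\{(Jm'-a)/(2J\sigma)\}$. Lemma~\ref{le:lim} applies with $Jm'$ and $J\sigma$ in place of $m$ and $\sigma$. With $\kappa=\lceil\log n\rceil\sim m/\sigma$ and $y=2\ell_Jm'$, define
\[
h_n(z)=\phi(z)\,B_A(Jz)\Bigl(\frac z{z+y}\Bigr)^{\kappa}\in\cB.
\]
The last factor hides the perturbation on the initial interval, where the zeros of $B_A$ are not dense enough to do so. Since $|A|=O(m)$ and $\kappa/y=O(1)$, the product rule gives
\[
|h_n(x)|+|h_n'(x)|\le Cm(1+x)\,B_A^*(Jx)\Bigl(\frac x{x+y}\Bigr)^{\kappa-1},\qquad x>0.
\]
We consider three ranges.
\begin{itemize}
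\item For $x\le\ell_Jm'$, the last factor is at most $3^{1-\kappa}\le3/n$.
\item For $\ell_Jm'\le x\le2m'$, Lemma~\ref{le:eq} and \eqref{eq:Bup} give $B_A^*(Jx)\le\exp\{-(m'-x)/(2\sigma)+o(m)\}$. By \eqref{eq:mu}, it follows that $\mu^+(d+x)B_A^*(Jx)^2\le\exp\{-\delta m/\sigma+o(m)\}$.
\item For $x\ge2m'$, we have $\mu^+(d+x)\le e^{-c_1x}$.
\end{itemize}
Together these give
\begin{equation}\label{eq:cont}
\int_0^\infty\mu^+(d+x)\{h_n(x)^2+h_n'(x)^2\}\,dx\to0.
\end{equation}
Also $h_n\ge-1$ for large $n$: it is uniformly small on the first two ranges, using \eqref{eq:Bup} on the second, and it is positive on the third.

The likelihood ratio of $P_{f+\theta h_n}$ to $P_f$ equals $1$ below $d$. At $d+x$ it equals
\[
\Bigl\{1+\frac{\theta h_n'(x)}{H_f'(d+x)}\Bigr\}e^{-\theta h_n(x)}.
\]
The hazard rate $H_f'$ lies between two positive constants, uniformly in $f\in\cB$. So $n\chi^2$ is at most a constant multiple of the integral in \eqref{eq:cont}, and the total variation condition of Lemma~\ref{le:test} holds.

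Finally, \eqref{eq:Beq}, \eqref{eq:Ginf} and the bound $\{x/(x+y)\}^\kappa\ge e^{-\kappa y/x}$ give
\[
h_n(k_n-d)\ge k_n^{\gamma-o(1)}\exp\{-(1+o(1))\,c'm^2/k_n\},
\]
where $c'=(1+\delta)^2Jc(J\sigma)+2(1+\delta)\ell_J/\sigma$. For $k_n\ge(1+\epsilon)K_n^*$, the right side is at least
\[
(\log n)^{2\gamma-2\pi^2\sigma c'/(1+\epsilon)-o(1)}.
\]
By \eqref{eq:Jlim}, $\pi^2\sigma c'\to1$ as $J\to\infty$ and $\delta\to0$. Since $\gamma>1/(1+\epsilon)$, we can fix $J$ and $\delta$ so that $h_n(k_n-d)\to\infty$. Lemma~\ref{le:test} with $R_n=\sqrt{h_n(k_n-d)}$ completes the proof.
\end{proof}

If $\sigma=0$, then $\lfloor JY\rfloor$ also has limiting scale zero. Theorem~\ref{thm:horizon} applied to it gives the limit $JK_n$ in the original units. So halving the rounding unit doubles the reachable level, and unrounded data reach every fixed multiple of $K_n$.

We end the section by showing that analyticity cannot be replaced by smoothness.

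\begin{proposition}\label{pro:smooth}
Assume (A), and let $0<\gamma<\beta$ and $\liminf_nk_n/m_n>1$. For any estimators $T_n$, there is a smooth function $h$ on $[0,\infty)$, with $h^{(j)}(x)=O(x^{\gamma-j})$ for every $j\ge0$, such that $P_h$ is a distribution in $\text{D-MDA}_0$ under which $T_n/S_h(k_n)$ does not converge to $1$ in probability.
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $(1-\delta)k_n\ge(1+\delta)m$ for large $n$. Take a smooth function $\psi$ supported in $(1-\delta,1+\delta)$ with $\psi(1)=1$, and put $h_n(x)=\eta k_n^\gamma\psi\{(x+d)/k_n\}$. For suitable constants $C_j$ and large $n$, these functions belong to the class $\mathcal C$ of smooth $h$ with $h(0)=0$ and $|h^{(j)}(x)|\le\eta C_j(1+x)^{\gamma-j}$ for all $j$. This class is convex, and it is closed under pointwise limits by the Arzel\`a--Ascoli theorem.

For small $\eta$, every $H_h$ with $h\in\mathcal C$ is increasing and satisfies the von Mises condition. The laws $P_f$ and $P_{f+\theta h_n}$ agree on $\{k\le(1+\delta)m-1\}$. By \eqref{eq:mu}, with $\eta C_0$ in place of $\eta$, the whole sample lies in this set with probability tending to one, uniformly. Apply Lemma~\ref{le:test} with $R_n=1$.
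\end{proof}

\section{Numerical Results}

Table~\ref{tab} evaluates \eqref{eq:K} and \eqref{eq:eff}. For orientation it includes the scales $1.36$ and $0.30$, which \citet{HDS} estimate, with shapes close to zero, for French word lengths and for multiple births. At these two scales, rounding shortens the reachable range by about $0.6\%$ and $10\%$.

\begin{table}[h]
\centering\small
\begin{tabular}{l|cccccc}
$\sigma$ & $5$ & $1.36$ & $0.71$ & $0.30$ & $0.10$ & $\downarrow0$\\
\hline
$c(\sigma)$ & $0.020$ & $0.074$ & $0.140$ & $0.305$ & $0.613$ & $1$\\
$\mathcal E(\sigma)$ & $0.9996$ & $0.994$ & $0.980$ & $0.904$ & $0.605$ & $0$
\end{tabular}
\caption{The constant $c(\sigma)$ in the limit of extrapolation, and the fraction $\mathcal E(\sigma)$ of the range that survives rounding.}
\label{tab}
\end{table}

The standard expansions of the arithmetic-geometric mean give
\[
\mathcal E(\sigma)=1-\frac1{96\sigma^2}+O(\sigma^{-4})\quad(\sigma\to\infty),\qquad
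\mathcal E(\sigma)\sim\pi^2\sigma\quad(\sigma\to0).
\]
In a heavy-tailed simulation, Hitz et al.\ found that discretized data performed almost as well as continuous data. For light analytic tails, Theorem~\ref{thm:round} gives a precise version of this observation when $\sigma$ is of order one or larger, and shows that it fails as $\sigma\to0$.

Theorems~\ref{thm:upper} and~\ref{thm:lower} also give explicit rates below $K_n$. For fixed $s>1$, the optimal relative error over $\cB$ at a level $k\sim sm$ is $\exp\{-(G(s)+o(1))m\}$. If $\sigma>0$, this says that a probability $n^{-s}$ can be estimated with relative error $n^{-\sigma G(s)+o(1)}$ and no better. If $\sigma=0$, then $G(2)=\log(27/16)$, so the optimal relative error at $k\sim2m$ is $(16/27)^{(1+o(1))m}$.

These statements describe what is possible in the limit, and we make no claim about the performance of \eqref{eq:est} in finite samples. The asymptotics set in slowly: for a geometric distribution with large $\sigma$, the expression $K_n$ overtakes $m_n$ only when $\log n$ is about $90$. The results therefore do not argue against using the D-GPD or GZD at ordinary sample sizes.

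The half-plane in (A) is a modelling choice, and other domains of analyticity would lead to other kernels in place of $g$. It would be interesting to find the corresponding constants, to treat long-tailed counts, for which $\sigma=\infty$, and to construct confidence intervals whose length matches the rates obtained here.

\end{document}
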